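# On Forwards Prediction Error and Efficient Estimation under Small Disturbances of Unknown Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report asks whether forwards prediction error (FPE) can determine how far a differential equation should be trusted. In generalized profiling (Ramsay, Hooker, Campbell, and Cao, 2007), a robustness parameter $\lambda$ penalizes departures of a smooth from the equation. Ellner (2007) proposed choosing $\lambda$ by solving the equation forwards from the smooth and comparing the result with the data. Hooker and Ellner (2010) obtained consistency for this choice when the equation is exact and the time interval is fixed. Efficient estimates are also known in that setting (Qi and Zhao, 2010; Dattner and Gugushvili, 2018). A finite $\lambda$ is used, however, because the equation is expected to be inexact by an unknown amount, and these results do not cover that situation.

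We show that a modified FPE leads to estimates that are as efficient as if the amount were known. The modified criterion predicts one observation ahead from a smooth of the earlier observations, and it selects the model parameters as well as $\lambda$. We consider identifiable, observable nonlinear systems driven by a small Brownian disturbance of size $\varepsilon$. They are measured, possibly partially, $m$ times per unit time with Gaussian errors of known variance, over $T\le m^{1/8}$ time units. Our main result is an oracle inequality that requires no stability, ergodicity or hyperbolicity, provided that $\varepsilon$ exceeds a floor of smaller order than $1/(T\sqrt m)$. For autonomous systems whose output does not come to rest, chaotic ones included, it gives efficiency once $\varepsilon T\sqrt m$ is large compared with $\log^6m$. When solutions are not too sensitive to perturbation, the floor can be removed and the same estimate is efficient for the exact equation.

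We also give two negative results in a simple example. No estimate is efficient both at $\varepsilon=0$ and at $\varepsilon\asymp1/(T\sqrt m)$, so the threshold above is sharp up to logarithms. Above the threshold, generalized profiling in its original form is inefficient for every deterministic choice of $\lambda$.

## 2 FPE and Disturbed Differential Equations

The data are generated by

$$dX(t)=f(X(t),t,\theta)\,dt+\varepsilon\,dW(t),\qquad X(0)=x_0,\tag{1}$$

$$y_i=LX(t_i)+\xi_i,\qquad t_i=i/m,\quad i=1,\dots,n=mT.\tag{2}$$

Here $W$ is a standard Brownian motion in $\mathbb R^d$, the $\xi_i$ are $N(0,I)$, and all of these are independent. The matrix $L$ is known and has full row rank. A known error covariance can be absorbed into it. Both $\beta=(\theta,x_0)\in B$ and $\varepsilon$ are unknown. We let $m\to\infty$, and allow $\varepsilon$ and the integer $T$ to depend on $m$.

Existing theory for such models includes linear hidden systems with small noise of known size (Kutoyants and Zhou, 2019), small diffusions without measurement error (Guy, Larédo, and Vergu, 2014), and ergodic diffusions with fixed $\varepsilon$ (Nakakita and Uchida, 2019). For exact chaotic equations on a fixed interval, Paulin, Jasra, Crisan, and Beskos (2017) give Gaussian approximations to the posterior of the state. In each case the balance between system noise and measurement noise is specified in advance. Here it must be learned.

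Write $\ell=\log m$ and $a=\ell^2$. Constants $c,C>0$ do not depend on $m,T,\beta$ or $\varepsilon$. A quantity is *negligible* if it is $O(m^{-K})$ for every $K$, uniformly in $\beta$ and $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Let $\varphi_{s,t}(\theta,x)$ be the solution at time $t$ of $\dot x=f$ started from $x$ at time $s$, and let $\Theta$ be the set of values of $\theta$ in $B$.

**A1.** $B$ is compact and convex with nonempty interior. The function $f$ and its first two derivatives in $(x,\theta)$ are continuous and bounded on $\mathbb R^d\times[0,\infty)\times\Theta$.

**A2.** For $\beta,\beta'\in B$, $\ \int_0^1|L\varphi_{0,t}(\beta)-L\varphi_{0,t}(\beta')|^2dt\ge c|\beta-\beta'|^2$.

**A3.** There is a closed set $\mathcal X$ that contains the path of $X$ w.o.p., such that for integers $k\ge0$, $\theta\in\Theta$ and $x,x'\in\mathcal X$,
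$$\int_k^{k+1}|L\varphi_{k,t}(\theta,x)-L\varphi_{k,t}(\theta,x')|^2dt\ge c|x-x'|^2 .$$

When $L$ is invertible, A3 holds automatically with $\mathcal X=\mathbb R^d$. If $f$ is also affine in $\theta$, we speak of the *affine case*. Fix $\eta\in(0,1/100]$ and put

$$\varepsilon_-=T^{5/2}m^{-1+3\eta},\qquad 
\varepsilon_+=\begin{cases}m^{-\eta}&\text{in the affine case,}\\ T^{-1/2}m^{-\eta}&\text{otherwise.}\end{cases}$$

Let $\Phi(t,s)$ be the transition matrix of the variational equation along $\varphi_{0,t}(\beta)$, and define

$$\Gamma=1+\sup_{\beta\in B}\max\Big\{\sup_{t\le T}\int_0^t\|\Phi(t,s)\|ds,\ \sup_{s\le T}\int_s^T\|\Phi(t,s)\|dt\Big\}.$$

We call the system *tame* if $\Gamma T^3\le m^{2/5}$.

**A4.** $T\le m^{1/8}$ and $0\le\varepsilon\le\varepsilon_+$. Either $\varepsilon\ge\varepsilon_-$ or the system is tame.

Note that $\varepsilon_-T\sqrt m\to0$.

The estimate starts from a pilot trajectory computed from a blurred copy of the data,
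$$\tilde y_i=y_i+\gamma\xi_i',\qquad \gamma^2=Tm^\eta,\qquad g=1+\gamma^2,$$
where the $\xi_i'$ are simulated independent $N(0,I)$ vectors. Blurring is borrowed from randomized selective inference (Tian and Taylor, 2018; Leiner, Duan, Wasserman, and Ramdas, 2025). The pilot $Z$ is built as follows.

1. Let $\tilde\beta=(\tilde\theta,\tilde x_0)$ minimize $\sum_{i\le m}|\tilde y_i-L\varphi_{0,t_i}(b)|^2$ over $b$ in a grid of mesh $1/m$ in $B$. Set $Z(t)=\varphi_{0,t}(\tilde\beta)$ on $[0,1]$.
2. For $k\ge1$, let $\tilde x_k$ minimize $\sum_{k-1<t_i\le k}|\tilde y_i-L\varphi_{k-1,t_i}(\tilde\theta,x)|^2$ over $x\in\mathcal X$. Set $Z(t)=\varphi_{k-1,t}(\tilde\theta,\tilde x_k)$ on $(k,k+1]$.
3. In the affine case only, let $m'=\lceil m/\gamma^2\rceil$. On each $(t_{i-1},t_i]\subset(k,k+1]$ with $k\ge1$, add to $Z$ the average of $L^{-1}\tilde y_j-\varphi_{k-1,t_j}(\tilde\theta,\tilde x_k)$ over $i-m'\le j<i$.

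Let $A(t)$ and $G(t)$ be the derivatives of $f$ in $x$ and $\theta$ at $(Z(t),t,\tilde\theta)$, and set
$$\tilde f(x,t,\theta)=f(Z(t),t,\tilde\theta)+A(t)(x-Z(t))+G(t)(\theta-\tilde\theta).$$

It is convenient to work with $\tau=1/\lambda$. For candidate values $(\tau,\beta)$, let $\hat x_i$ minimize

$$\sum_{j<i}|y_j-Lx(t_j)|^2+\frac1\tau\int_0^T|\dot x(t)-\tilde f(x(t),t,\theta)|^2dt$$

subject to $x(0)=x_0$. After $t_{i-1}$ this smooth solves the linearized equation forwards, and its prediction error is $\Delta_i=y_i-L\hat x_i(t_i)$. Consider the Gaussian model obtained from (1)–(2) by replacing $f$ with $\tilde f$ and $\varepsilon^2$ with $\tau$, the pilot being held fixed. In that model $\Delta_i$ is the Kalman innovation (Kimeldorf and Wahba, 1970). With $S_i$ its covariance, we define

$$\mathrm{FPE}(\tau,\beta)=\sum_{i=1}^n\big(\Delta_i^\top S_i^{-1}\Delta_i+\log\det S_i\big).$$

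This is a prequential criterion in the sense of Dawid (1984), of the kind used for splines by Wecker and Ansley (1983).

In the Gaussian model $y\sim N(\mu+H\beta,\Sigma_\tau)$, where $\Sigma_\tau=I+\tau M$ and $\mu,H,M$ depend only on the pilot. The positive definite matrix $M$ equals $KK^*$, where $K$ sends $\psi\in L^2[0,T]$ to $(Lv(t_i))_i$ with $\dot v=Av+\psi$ and $v(0)=0$. The prediction error decomposition (Schweppe, 1965) gives

$$\mathrm{FPE}(\tau,\beta)=(y-\mu-H\beta)^\top\Sigma_\tau^{-1}(y-\mu-H\beta)+\log\det\Sigma_\tau.\tag{3}$$

Let $\hat\beta(\tau)$ be the unconstrained minimizer of (3), with $\theta$-component $\hat\theta(\tau)$, and let $\mathrm{FPE}(\tau)$ be the minimum. Let $\mathcal I(\tau)=H^\top\Sigma_\tau^{-1}H$, and let $V(\tau)$ be the $\theta$-block of $\mathcal I(\tau)^{-1}$. In the spirit of the one-standard-error rule (Breiman, Friedman, Olshen, and Stone, 1984), we take the largest $\lambda$ that predicts nearly as well as the best:

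$$\hat\tau=\min\Big\{\tau\in[\varepsilon_-^2,1]:\ \mathrm{FPE}(\tau)\le\min_{\tau'\in[\varepsilon_-^2,1]}\mathrm{FPE}(\tau')+a\Big\},\qquad\hat\theta=\hat\theta(\hat\tau),\quad\hat V=V(\hat\tau).\tag{4}$$

Nothing in this construction depends on $\varepsilon$. An oracle would use $\tau_0=\max(\varepsilon,\varepsilon_-)^2$. Our benchmark is the exact posterior $\Pi_\varepsilon(\cdot\,|\,y)$ of $\theta$ in the nonlinear model (1)–(2), computed with the true $\varepsilon$ and any fixed prior density $\pi$ that is continuous and positive on $B$.

**Theorem 2.1.** *Assume A1–A4, let $\beta$ lie in a fixed compact subset of the interior of $B$, and put $\rho=\varepsilon\sqrt m$. Then*
$$\big\|\Pi_\varepsilon(\cdot\,|\,y)-N(\hat\theta,\hat V)\big\|_{TV}\to0\quad\text{in probability}\tag{5}$$
*under any one of the following conditions:*

*(a) $T\min(\rho,\rho^4)/\ell^6\to\infty$;*

*(b) $T\rho/\ell^6\to\infty$, $f$ does not depend on $t$, and $T^{-1}\int_0^T|Lf(X(t),\theta)|^2dt\ge c$ with probability tending to one;*

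*(c) the system is tame and $\Gamma\rho\,\ell^{3/2}\to0$.*

*Whether or not any of these holds, $\Pi_\varepsilon(\cdot\,|\,y)$ is asymptotically normal with covariance $V(\tau_0)$, and $|V(\tau_0)^{-1/2}(\hat\theta-\theta)|\le C\ell^{3/2}$ w.o.p.*

The proof occupies Sections 3 and 4. We first note some consequences.

1. Statement (5) expresses efficiency. Take a bounded continuous loss with symmetric convex sublevel sets, apply it to $V(\tau_0)^{-1/2}(\theta^*-\theta)$ for an estimate $\theta^*$, and average the risk over $\pi$. By posterior normality and Anderson's lemma (van der Vaart, 1998, Lemma 8.5), the limiting risk is at least that of a $N(0,I)$ error, even if $\theta^*$ uses $\varepsilon$. When (5) holds throughout the interior of $B$, $\hat\theta$ attains this bound and the Wald ellipsoids from $\hat V$ have the correct limiting average coverage. Normality at a fixed $\beta$ is treated at the end of Section 4.
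2. If $T$ is bounded, (5) holds for all $\varepsilon\in[0,\varepsilon_+]$ outside the window $\ell^{-3/2}\lesssim\varepsilon\sqrt m\lesssim\ell^6$.
3. For a hyperbolic attracting limit cycle with nonconstant output, $\Gamma=O(T)$. If $T=o(m^{1/10})$, only the window $\ell^{-3/2}\lesssim\varepsilon T\sqrt m\lesssim\ell^6$ is excluded.
4. For uniformly exponentially stable solutions, $\Gamma=O(1)$. If $T/\ell^{12}\to\infty$, conditions (a) and (c) overlap and (5) holds for every $\varepsilon\in[0,\varepsilon_+]$.
5. Conditions (a) and (b) permit chaos, and they do not require $V(\tau_0)$ to have a deterministic order of magnitude. We make no claim for $\varepsilon<\varepsilon_-$ in systems that are not tame.

## 3 FPE and the Exact Likelihood

We first compare (3) with the likelihood of the nonlinear model. Linearizing about a path that depends only on past observations gives a conditionally Gaussian system (Liptser and Shiryaev, 2001). The same idea underlies the extended Kalman filter, whose small-noise accuracy was studied by Picard (1991). We compare the two laws directly, so that no stability of the filter is needed.

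Assume A1–A4 throughout, and set
$$\delta=\sqrt a\,(\sqrt{\tau_0}+\gamma/\sqrt m),\qquad\bar\delta=\sqrt a\,(\sqrt{\tau_0}+\gamma^2/\sqrt m).$$
A superscript $b$ indicates that $\tilde\beta$ has been replaced by a fixed grid point $b$, as in Le Cam's discretization device (van der Vaart, 1998, Section 5.7). On $(t_{i-1},t_i]$, the pilot $Z^b$ depends only on $\tilde y_1,\dots,\tilde y_{i-1}$.

**Lemma 3.1.** *Let $\varepsilon\ge\varepsilon_-$. Then $|\tilde\beta-\beta|\le C\delta$ w.o.p. For each fixed $C_1$, w.o.p. all grid points with $|b-\beta|\le C_1\delta$ satisfy*
$$\sup_t|Z^b(t)-X(t)|\le C\bar\delta,\qquad\varepsilon^{-2}\int_0^T|D^b(t)|^2dt\le m^{-\eta},$$
*where $D^b(t)=f(X(t),t,\theta)-\tilde f^b(X(t),t,\theta)$.*

*Proof.* W.o.p. every sum of $j$ consecutive errors $\tilde y_i-LX(t_i)$ has norm at most $\sqrt{agj}$. Also, for $h=2$ and $h=m'/m$, w.o.p. $|W(t)-W(s)|\le\sqrt{ah}$ whenever $|t-s|\le h$. By Gronwall's inequality, $X$ then stays within $O(\delta)$, for two time units, of any solution whose parameter and starting value are correct to $O(\delta)$.

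Let $b_0$ be the grid point nearest to $\beta$, and let $\psi(t)=L\varphi_{0,t}(\tilde\beta)-L\varphi_{0,t}(b_0)$. Both $|\psi|$ and $|\dot\psi|$ are at most $C|\tilde\beta-b_0|$ on $[0,1]$. Using A2, the definition of $\tilde\beta$, and summation by parts in turn,
$$cm|\tilde\beta-b_0|^2\le\sum_{i\le m}|\psi(t_i)|^2\le2\sum_{i\le m}\psi(t_i)^\top\big(\tilde y_i-L\varphi_{0,t_i}(b_0)\big)\le Cm\delta|\tilde\beta-b_0| .$$
This proves the first claim. The same argument with A3 and the competitor $X(k-1)$ gives $|\tilde x_k^b-X(k-1)|\le C\delta$. Before step 3, therefore, $|Z^b-X|\le C\delta$ and $|D^b|\le C\delta^2$. Outside the affine case, the normalized integral is at most
$$Ca^2\Big(T\varepsilon^2+\frac{T\gamma^4}{m^2\varepsilon^2}\Big)\le Ca^2m^{-2\eta}.$$

In the affine case, $[0,1]$ contributes at most $Ca^2m^{-2\eta}$ in the same way. Over a time $m'/m\asymp\gamma^{-2}$, the difference between $X$ and the solution fitted in step 2 changes by at most $C(\delta/\gamma^2+\varepsilon\sqrt a/\gamma)$. After step 3 we thus have, for $t>1$,
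$$|Z^b-X|\le C\delta_1,\qquad\delta_1=\sqrt a\,(\varepsilon/\gamma+\gamma^2/\sqrt m).$$
Since $f$ is affine in $\theta$, $|D^b|\le C\delta_1(\delta_1+\delta)$. The contribution of $(1,T]$ is then at most
$$Ca^2T\Big(\frac{\varepsilon^2}{\gamma^2}+\frac{\gamma^4}m+\frac{\gamma^8}{m^2\varepsilon^2}\Big)\le Ca^2m^{-2\eta}.\qquad\square$$

For tame systems we will also use the bound

$$\sup_t|X(t)-\varphi_{0,t}(\beta)|\le C\Gamma\varepsilon\sqrt a\quad\text{w.o.p., if }\Gamma\varepsilon\sqrt m\le1.\tag{6}$$

To see this, note that $\|\Phi\|\le C\Gamma$, so $\sup_t|\int_0^t\Phi(t,s)dW(s)|\le C\Gamma\sqrt a$ w.o.p. By variation of constants, the running supremum $e$ of the difference satisfies $e\le C\Gamma\varepsilon\sqrt a+C\Gamma e^2$. Since $\Gamma^2\varepsilon\sqrt a\to0$, continuity gives (6). Tameness implies $\Gamma\varepsilon_-\sqrt n\le m^{-0.07}$, so (6) applies to all $\varepsilon\le\varepsilon_-$.

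Let $p_\beta$ be the true density of $(y,\tilde y)$. Writing $N(\cdot\,;\cdot,\cdot)$ for a normal density, define
$$q_{\tau,\beta}=N(y;\mu+H\beta,\Sigma_\tau)\,N(\tilde y;y,\gamma^2I),\qquad\tilde q_{\tau,\beta}=\int q_{\tau,\beta}\,dy=N(\tilde y;\mu+H\beta,\Sigma_\tau+\gamma^2I).$$
These need not integrate to one, since $\mu,H,M$ depend on $\tilde y$. Each $q^b_{\tau,\beta}$ is, however, a probability density. It is the density of the data when $X$ has drift $\tilde f^b$ and noise size $\sqrt\tau$, with the pilot updated as observations arrive. This follows by multiplying the successive conditional densities of $(X(t_i),y_i,\tilde y_i)$ and integrating out the states. Under $q^b_{\tau,\beta}$, the vectors $(S^b_i)^{-1/2}\Delta^b_i$ are independent $N(0,I)$.

**Lemma 3.2.** *For every sufficiently large fixed $C_1$ there are functions $e_\beta\ge0$ with negligible integrals such that*
$$\big|p_\beta-q_{\tau_0,\beta}\,1\{|\tilde\beta-\beta|\le C_1\delta\}\big|\le m^{-\eta/4}p_\beta+e_\beta.\tag{7}$$

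*Proof.* Suppose first that $\varepsilon\ge\varepsilon_-$, and fix $b$ with $|b-\beta|\le C_1\delta$. Let $Y$ be the martingale $\varepsilon^{-1}\int(D^b)^\top dW$, stopped if its quadratic variation reaches $2m^{-\eta}$. Put $\Lambda=\exp(-Y_T-\langle Y\rangle_T/2)$. By Girsanov's theorem, weighting the true law by $\Lambda$ gives the linearized law up to the stopping time.

Let $\Omega$ be the event that no stopping occurs and $|Y_T|\le m^{-\eta/3}$. It holds w.o.p. by Lemma 3.1 and the exponential martingale inequality. Under the linearized law its complement has probability $E\Lambda1_{\Omega^c}$, which is negligible because $E\Lambda^2\le C$. On $\Omega$ we have $|\Lambda-1|\le2m^{-\eta/3}$. Integrating out $X$ gives
$$|p_\beta-q^b_{\tau_0,\beta}|\le2m^{-\eta/3}p_\beta+e^b$$
with $\int e^b$ negligible. There are polynomially many grid points, so we may take $e_\beta=\sum_be^b+p_\beta1\{|\tilde\beta-\beta|>C_1\delta\}$.

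If $\varepsilon<\varepsilon_-$, drive the systems with noise sizes $\varepsilon$ and $\varepsilon_-$ by the same $W$. Given $W$, the two laws of $y$ are normal with covariance $I$. By (6), w.o.p. the squared distance between their means is at most $Cn\Gamma^2\varepsilon_-^2a\le m^{-\eta}$. Their likelihood ratio is therefore within $2m^{-\eta/3}$ of one, outside an event that is negligible under both. Combining this with the first case proves (7). $\square$

The last argument also shows that events concerning the data that hold w.o.p. at $\varepsilon_-$ hold w.o.p. at smaller $\varepsilon$ in tame systems.

We next bound the information. For $u=(u_\theta,u_x)$,

$$u^\top\mathcal I(\tau)u=\min_{v(0)=u_x}\Big\{\sum_i|Lv(t_i)|^2+\frac1\tau\|\dot v-Av-Gu_\theta\|^2\Big\},\tag{8}$$

where the norm is that of $L^2[0,T]$. It follows that for every value of $\tilde y$,

$$\frac{c}{\tau+1/m}\,I\le\mathcal I(\tau)\le\frac{Cm}\tau\,I.\tag{9}$$

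For the upper bound, take $v(t)=(1-mt)_+u_x$. For the lower bound, let $v_0$ solve $\dot v_0=Av_0+Gu_\theta$ with $v_0(0)=u_x$. Differentiating A2 at $\tilde\beta$ gives $\sum_{i\le m}|Lv_0(t_i)|^2\ge cm|u|^2$, while $|v-v_0|\le C\|\dot v-Av-Gu_\theta\|$ on $[0,1]$.

Let $\widetilde{\mathrm{FPE}}$ denote (3) with $\tilde y$ and $\Sigma_\tau+\gamma^2I$ in place of $y$ and $\Sigma_\tau$. Its information matrix lies between $\mathcal I(\tau)/g$ and $\mathcal I(\tau)$.

**Lemma 3.3.** *W.o.p., for all $\tau\in[m^{-3},m]$ and all $\beta'$,*
$$\mathrm{FPE}(\tau,\beta')\ge\mathrm{FPE}(\tau_0,\beta)-a/2 .$$
*The same is true of $\widetilde{\mathrm{FPE}}$.*

*Proof.* By (7) and Markov's inequality, $p_\beta\le2q_{\tau_0,\beta}$ w.o.p. Since $q^b_{\tau,\beta'}$ is a probability density, it exceeds $e^{a/10}p_\beta$ with probability at most $e^{-a/10}$. A union bound gives the claim, with $a/4$ in place of $a/2$, on any fixed set of polynomially many pairs $(\tau,\beta')$.

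The quadratic form in (3) at $(\tau_0,\beta)$ is chi-squared under each $q^b_{\tau_0,\beta}$, so by (7) it is at most $Cn$ w.o.p. At $(\tau,\beta)$ it is then at most $Cnm^3$. By (9), every $\hat\beta(\tau)$ lies within $m^C$ of $\beta$, and a net of polynomial size in that ball attains each minimum to within one. Finally, multiplying $\tau$ by a factor in $[1,1+1/n]$ increases (3) by at most $C$, so a polynomial net in $\tau$ suffices. For $\widetilde{\mathrm{FPE}}$, integrate (7) over $y$ and repeat the argument. $\square$

In particular, w.o.p.

$$(\hat\beta(\tau_0)-\beta)^\top\mathcal I(\tau_0)(\hat\beta(\tau_0)-\beta)\le a/2.\tag{10}$$

**Theorem 3.4.** *Assume A1–A4 and let $\beta$ lie in a fixed compact subset of the interior of $B$. The total variation distance between the exact posterior of $\beta$, computed with the true $\varepsilon$, and $N(\hat\beta(\tau_0),\mathcal I(\tau_0)^{-1})$ tends to zero in probability.*

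*Proof.* The blurring does not involve $\beta$, so the exact posterior is proportional to $\pi(\beta')p_{\beta'}$. Put
$$\bar q(\beta')=\pi(\beta')\,q_{\tau_0,\beta'}\,1\{|\tilde\beta-\beta'|\le C_1\delta\}.$$
As a function of $\beta'$, $q_{\tau_0,\beta'}$ is proportional to the stated normal density. By (9) and (10), w.o.p. its mean is within $C\delta$ of $\tilde\beta$ and its standard deviations are at most $C\delta/\sqrt a$. For large $C_1$, the truncation therefore removes a vanishing fraction of its mass. Since $\pi$ is continuous and $\delta\to0$, $\bar q/\int\bar q$ approaches this normal density in $L^1$. Moreover, by (9),
$$\int\bar q\ge m^{-C}q_{\tau_0,\beta}\ge m^{-C}p_\beta/2\quad\text{w.o.p.}$$

By (7),
$$\int|\pi p_{\beta'}-\bar q|\,d\beta'\le m^{-\eta/4}\int\pi p_{\beta'}\,d\beta'+\int\pi e_{\beta'}\,d\beta' .$$
The last integral divided by $p_\beta$ has negligible expectation, so it is $o(\int\bar q)$ w.o.p. Normalizing completes the proof. $\square$

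## 4 FPE and the Choice of Robustness Parameter

It remains to compare $\hat\theta$ with $\hat\theta(\tau_0)$. For a fixed design this is the classical problem of substituting an estimated variance ratio into generalized least squares (Kackar and Harville, 1984). Our design depends on the data, and in a chaotic system it is changed completely by the disturbance whose size is being estimated. Blurring leaves enough randomness in $y$, given the design, to control this dependence.

Let $E_j$ be an orthonormal basis of the orthogonal complement of the range of $H$, chosen so that $E_j^\top ME_k=\nu_j1\{j=k\}$ with $\nu_1\ge\nu_2\ge\dots>0$. Put
$$s_j=\tau_0\nu_j,\qquad w_j=\frac{s_j}{1+s_j},\qquad\mathcal N=\sum_jw_j^2,\qquad\rho_0=\sqrt{m\tau_0}.$$
In the Gaussian model, $\mathcal N/2$ is the information about $\log\tau$ in the residuals.

**Lemma 4.1.** *For every pilot, $\mathcal N\ge cT\min(\rho_0,\rho_0^4)$ and $\sum_jw_j\le C(T+\mathcal N)$.*

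*Proof.* The eigenvalues of $M$ are the min-max values of

$$\sum_i|Lv(t_i)|^2\Big/\|\dot v-Av\|^2,\qquad v(0)=0.\tag{11}$$

When $A=0$, $M=(\min(t_i,t_k))_{i,k}\otimes LL^\top$. The first factor has eigenvalues $[4m\sin^2((2j-1)\pi/(4n+2))]^{-1}$, so the $j$th eigenvalue of $M$ is of order $mT^2/j^2$.

For general $A$, choose a constant $h$ with $h\sup\|A\|\le1/2$. The functions vanishing at all multiples of $h$ form a subspace of codimension at most $CT$. On it $\|Av\|\le\|\dot v\|/2$, so (11) is within a factor of four of its value for $A=0$. Removing the range of $H$ shifts eigenvalue indices by at most $\dim\beta$. Interlacing now gives a number $j_0\asymp T$ such that
$$s_j\asymp(\rho_0T/j)^2\qquad\text{for }j_0\le j\le n/2,$$
with the upper bound valid for all $j\ge j_0$. Summing $w_j^2$ over $j_0(1+\rho_0)\le j\le2j_0(1+\rho_0)$ proves the first claim. The upper bound gives $\sum w_j\le CT(1+\rho_0)$, and the second claim follows. $\square$

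**Theorem 4.2.** *Assume A1–A4 and write $\hat\tau=(1-\omega)\tau_0$. W.o.p., $\omega\ge0$, $\omega^2\mathcal N\le C\ell^3$, and for all vectors $u$,*
$$\big|u^\top(\hat\theta-\hat\theta(\tau_0))\big|^2\le C\Big(\frac{\ell^6}{\ell^3+\mathcal N}+m^{-\eta/2}\Big)\,u^\top\big(V(\tau_0)-V(0)\big)u.\tag{12}$$

The first factor in (12) is small when the size of the disturbance can be estimated. The second is small relative to $u^\top V(\tau_0)u$ when the disturbance has little effect on the attainable precision.

*Proof.* Let $r_j=E_j^\top(y-\mu)$ and $\tilde r_j=E_j^\top(\tilde y-\mu)$, with standardized versions
$$z_j=\frac{r_j}{\sqrt{1+s_j}},\qquad\tilde z_j=\frac{\tilde r_j}{\sqrt{g+s_j}} .$$

*Step 1: consequences of the selection rule.* Define
$$R(\tau)=\sum_j\Big[\frac{r_j^2}{1+\tau\nu_j}+\log(1+\tau\nu_j)\Big],$$
and define $\tilde R$ in the same way from $\tilde r_j$ and $g+\tau\nu_j$. We have
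$$\mathrm{FPE}(\tau)=R(\tau)-\log\det\mathcal I(\tau)+\log\det H^\top H.$$
By (9), increments of $\mathrm{FPE}$ and $R$ over $[m^{-3},m]$ differ by $O(\ell)$. The same holds for the blurred criteria. Lemma 3.3 shows that $\tau_0$ belongs to the set in (4). Hence, w.o.p., $0\le\omega\le1-m^{-2}$ and

$$R(\hat\tau)\le R(\tau_0)+2a,\qquad R(\tau)\ge R(\tau_0)-a,\qquad\tilde R(\tau)\ge\tilde R(\tau_0)-a\tag{13}$$

for all $\tau\in[m^{-3},m]$. It follows that
$$R(\hat\tau)-2R\big((1-\omega/2)\tau_0\big)+R(\tau_0)\le4a.$$
Set $k(x)=x^2/(4(1-x))$ and $k_j=k(\omega w_j)$. The $j$th term of this second difference is $2k_jz_j^2/(1-\omega w_j/2)-\log(1+k_j)$. Therefore

$$\sum_j\big[2k_jz_j^2-\log(1+k_j)\big]\le4a.\tag{14}$$

*Step 2: the blurred residuals.* The last inequality in (13) at $\tau=(g+1)\tau_0$ reads
$$\sum_j\frac{gs_j}{g+s_j+gs_j}\,\tilde z_j^2\le\sum_j\log\Big(1+\frac{gs_j}{g+s_j}\Big)+a .$$
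The coefficient on the left is at least $w_j/2$, and the logarithm is at most $C\ell w_j$. With Lemma 4.1 and $g\ge Tm^\eta$, this gives

$$U:=\frac1g\sum_jw_j\tilde z_j^2\le Cam^{-\eta}(1+\mathcal N).\tag{15}$$

Next let $\tilde w_j=s_j/(g+s_j)$. The same inequality at $\tau=0.95\tau_0$, together with $\log(1-x)\le-x$, gives

$$\sum_j\tilde w_j\tilde z_j^2\ge0.95\sum_j\tilde w_j-20a.\tag{16}$$

*Step 3: conditioning on the pilot.* Fix $\tilde y$, and consider the Gaussian model at $\tau_0$ with a flat prior on $\beta$. Conditioning on $\tilde y$ in this model gives

$$z_j=\sqrt{\alpha_j}\,\tilde z_j+\sqrt{1-\alpha_j}\,\zeta_j,\qquad\alpha_j=\frac{1+s_j}{g+s_j},\tag{17}$$

where the $\zeta_j$ are independent $N(0,1)$.

We claim that an event is negligible under the true law if its probability under (17) is at most $m^Ce^{-a}$ for every $\tilde y$. By Bayes' rule, the ratio of $q_{\tau_0,\beta}/\tilde q_{\tau_0,\beta}$ to the flat-prior conditional density of $y$ equals the ratio of the Gaussian posterior densities at $\beta$ based on $y$ and on $\tilde y$. The two information matrices differ by a factor of at most $g$. On the event where the analogue of (10) holds for $\tilde y$, the ratio is therefore at most $g^{\dim\beta/2}e^{a/4}$. That event holds w.o.p. by Lemma 3.3. Since $\int\tilde q_{\tau_0,\beta}$ is at most the number of grid points, the claim follows from (7).

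We may thus use Gaussian tail bounds under (17) at level $e^{-a}$. They hold simultaneously for $\omega$ in a polynomial net of $[0,1-m^{-2}]$. The expressions below have polynomially bounded derivatives in $\omega$ when $\sum(z_j^2+\zeta_j^2)\le Cn$, which holds w.o.p. The bounds therefore apply at the selected $\omega$.

*Step 4: the size of $\omega$.* Put $\kappa=m^{\eta/4}$, $\mathcal F=\{j:s_j\le\kappa\}$ and $\mathcal J=\{j:s_j>\kappa\}$.

On $\mathcal F$ we have $\alpha_j\le(1+\kappa)/g\to0$. For fixed $\omega$, and whatever the mean in (17),
$$E\exp(-\tfrac34k_jz_j^2)\le\big(1+\tfrac32k_j(1-\alpha_j)\big)^{-1/2}\le(1+1.4k_j)^{-1/2}.$$
Markov's inequality gives $\sum_{\mathcal F}[1.5k_jz_j^2-\log(1+1.4k_j)]\ge-3a$ w.o.p. Since
$$\log(1+1.4k_j)-\log(1+k_j)\ge c\min(k_j,1)\ge c\,\omega^2w_j^2/4,$$
we obtain

$$\sum_{\mathcal F}\big[2k_jz_j^2-\log(1+k_j)\big]\ge\frac12\sum_{\mathcal F}k_jz_j^2+c\,\omega^2\sum_{\mathcal F}w_j^2-3a.\tag{18}$$

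On $\mathcal J$ the conditional variances may be very small, and we use (16) instead. We have $\tilde w_j\le\alpha_j\le\tilde w_j+1/g$ and $\sum_{\mathcal F}\tilde w_j\tilde z_j^2\le(1+\kappa)U$. The conditional mean of $\sum_{\mathcal J}z_j^2$ therefore satisfies
$$\sum_{\mathcal J}(\alpha_j\tilde z_j^2+1-\alpha_j)\ge(0.95-1/g)|\mathcal J|-20a-(1+\kappa)U.$$
The norm of $(z_j)_{j\in\mathcal J}$ is a 1-Lipschitz function of $\zeta$, so Gaussian concentration gives, w.o.p.,

$$\sum_{\mathcal J}z_j^2\ge0.9|\mathcal J|-C(a+\kappa U).\tag{19}$$

For $j\in\mathcal J$, $k_j$ lies between $k_-=k(\omega\kappa/(1+\kappa))$ and $k_+=k(\omega)$. For large $m$,
$$k_-\ge\omega^2/5,\qquad\log(1+k_+)\le C\omega^2\ell,\qquad\log(1+k_+)\le1.1k_- .$$
For the last inequality, $k_+/k_-\to1$ uniformly when $1-\omega\ge\kappa^{-1/2}$, and otherwise $k_-\ge c\sqrt\kappa\gg\ell$. Bounding $|\mathcal J|$ by (19) now gives
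$$\sum_{\mathcal J}\log(1+k_j)\le\frac54\sum_{\mathcal J}k_jz_j^2+C\omega^2\ell(a+\kappa U),\qquad\omega^2|\mathcal J|\le C\sum_{\mathcal J}k_jz_j^2+C\omega^2(a+\kappa U).$$
Combining these with (14) and (18),
$$\sum_jk_jz_j^2+\omega^2\mathcal N\le Ca\ell+C\omega^2\ell\kappa U.$$
By (15), $\ell\kappa U=o(1+\mathcal N)$, so the last term can be absorbed. Thus

$$\sum_jk_jz_j^2+\omega^2\mathcal N\le C\ell^3.\tag{20}$$

*Step 5: the effect on the estimate.* Let $P$ consist of the $\theta$-rows of $(H^\top H)^{-1}H^\top$, and put $h_j=PME_j$. Generalized least squares is ordinary least squares minus its regression on the residuals, so
$$\hat\theta(\tau)=\hat\theta(0)-\sum_j\frac{\tau h_jr_j}{1+\tau\nu_j},\qquad V(\tau)=V(0)+\tau PMP^\top-\sum_j\frac{\tau^2h_jh_j^\top}{1+\tau\nu_j}.$$
Since $M\ge0$, its Schur complement gives $PMP^\top\ge\sum_jh_jh_j^\top/\nu_j$. Define
$$c_j=h_j\sqrt{\frac{\tau_0}{\nu_j(1+s_j)}},\qquad d_j=\frac{\omega\sqrt{s_j}}{(1+s_j)(1-\omega w_j)} .$$
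Then
$$\sum_jc_jc_j^\top\le V(\tau_0)-V(0),\qquad\hat\theta-\hat\theta(\tau_0)=\sum_jc_jd_jz_j .$$
It suffices to prove (12) for $u$ in an eigenbasis of $V(\tau_0)-V(0)$, which depends only on $\tilde y$. Both sides vanish for null vectors. We scale the others so that $u^\top(V(\tau_0)-V(0))u=1$, and hence $\sum_j(u^\top c_j)^2\le1$.

Let $\mathcal G$ contain all indices if $\omega\le1/2$, and those with $s_j<1$ otherwise. On $\mathcal G$ we have $\omega w_j\le1/2$, so $d_j^2\le\omega^2$ and $\alpha_jd_j^2\le4\omega^2w_j/g$. Substitute (17), apply the Cauchy–Schwarz inequality to the terms in $\tilde z_j$, and apply a Gaussian tail bound to those in $\zeta_j$ after dividing by $\omega$. W.o.p.,
$$\Big|\sum_{\mathcal G}(u^\top c_j)d_jz_j\Big|^2\le C\omega^2(U+a).$$
Outside $\mathcal G$ we have $\omega>1/2$ and $w_j\ge1/2$. Since $(1+s_j)(1-\omega w_j)\ge1$, it follows that $d_j^2\le8k_j$. By Cauchy–Schwarz and (20), the square of the remaining sum is at most $C\omega^2\ell^3$. Altogether,
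$$|u^\top(\hat\theta-\hat\theta(\tau_0))|^2\le C\omega^2(\ell^3+U).$$
Finally, (20) gives $\omega^2\le C\ell^3/(\ell^3+\mathcal N)$, and together with (15) it gives $\omega^2U\le m^{-\eta/2}$. $\square$

*Proof of Theorem 2.1.* The final assertion follows from Theorem 3.4, (10) and (12). For (5), it is enough to show that in probability
$$V(\tau_0)^{-1/2}(\hat\theta-\hat\theta(\tau_0))\to0,\qquad V(\tau_0)^{-1/2}\,\hat V\,V(\tau_0)^{-1/2}\to I .$$
Since $(1-\omega)V(\tau_0)\le\hat V\le V(\tau_0)$, both follow from Theorem 4.2 if $\mathcal N/\ell^6\to\infty$. Under (a) or (b) we have $T\rho\to\infty$, so $\varepsilon\ge\varepsilon_-$ and $\rho_0=\rho$. Lemma 4.1 then settles (a), and also (b) when $\rho\ge1$.

Consider (b) with $\rho<1$. Here $\bar\delta\le C\rho$. We use the fact that the velocity of an autonomous system solves its variational equation. On $[k,k+1]$, take $f(\varphi_{k,t}(\theta,X(k)),\theta)$ and add a linear function, of size $O(\varepsilon\sqrt a)$ w.o.p., to make the pieces join continuously. The resulting function $F$ is bounded and Lipschitz. By Lemma 3.1 and (b), with probability tending to one,
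$$|\dot F-AF|\le C\bar\delta\le C\rho,\qquad\sum_i|LF(t_i)|^2\ge cmT.$$

Divide $[0,T]$ into $\lfloor T\rho\rfloor$ equal intervals. On each, take a cutoff $\chi$ with $|\dot\chi|\le C\rho$ that vanishes at the ends and equals one outside a sufficiently small fixed fraction of the interval. Since $F$ is bounded, a fixed proportion of the functions $v=\chi F$ satisfy $\sum_i|Lv(t_i)|^2\ge cm/\rho$. All of them satisfy $\|\dot v-Av\|^2\le C\rho$. They live on disjoint intervals, so (11) is at least $cm/\rho^2=c/\tau_0$ on a subspace of dimension $cT\rho$. Hence $s_j\ge c$ for at least $cT\rho-\dim\beta$ indices, and $\mathcal N/\ell^6\to\infty$.

Under (c), $\Gamma\rho_0\ell^{3/2}\to0$. By Schur's test, the solution operator of the variational equation along $\varphi_{0,t}(\beta)$ has $L^2$ norm at most $\Gamma$. By Lemma 3.1 and (6), w.o.p. $A$ differs from the coefficient of that equation by at most $C\sqrt a\,\gamma^2/\sqrt m=o(1/\Gamma)$. Thus $\|v\|+\|\dot v\|\le C\Gamma\|\dot v-Av\|$ whenever $v(0)=0$, and (11) gives $\|M\|\le Cm\Gamma^2$. Consequently
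$$V(0)\le\hat V\le V(\tau_0)\le(1+C\Gamma^2\rho_0^2)V(0)=(1+o(\ell^{-3}))V(0),$$
and (12) completes the proof. $\square$

We add two notes on the sampling distribution at a fixed $\beta$.

1. Suppose that (5) holds and that $J_m^{-1/2}\mathcal I(\tau_0)J_m^{-1/2}\to I$ in probability for some nonrandom matrices $J_m$. Then $\hat V^{-1/2}(\hat\theta-\theta)\to N(0,I)$ in distribution. Indeed, the proof of Theorem 3.4 also applies with the pilot frozen at the nearest grid point $b_0$. The two normal approximations therefore merge, and it suffices to treat the frozen pilot. Under $q^{b_0}_{\tau_0,\beta}$, which approaches $p_\beta$ in total variation, $\mathcal I(\tau_0)(\hat\beta(\tau_0)-\beta)$ is a sum of conditionally Gaussian martingale differences with predictable variation $\mathcal I(\tau_0)$. The martingale central limit theorem gives the claim.
2. Such $J_m$ exist whenever $T$ is bounded. In that case (9) and Gronwall's inequality bound $|u|^2+\|v\|^2$ by $C(\tau_0+1/m)$ times the expression minimized in (8). Replacing the pilot by $(\theta,\varphi_{0,t}(\beta))$ changes $A$ and $G$ by $O(\bar\delta)$. Since $\bar\delta^2(1+\rho_0^{-2})\to0$, it changes (8) by a factor $1+o(1)$.

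## 5 Limits to Adaptation and to Generalized Profiling

A conflict between efficiency under a model and robustness to small departures from it is familiar in other settings; see Armstrong, Kline, and Sun (2023). Here it accounts for the window excluded by Theorem 2.1. Consider the scalar autonomous system
$$dX=\theta\,dt+\varepsilon\,dW,\qquad y_i=X(t_i)+\xi_i .$$
The linearization is exact, and $\hat\theta(\varepsilon^2)$ is the maximum likelihood estimate for known $\varepsilon$. Call an estimate $\theta^*$ *efficient at* $\varepsilon$ if $V(\varepsilon^2)^{-1/2}(\theta^*-\hat\theta(\varepsilon^2))\to0$ in probability.

We also use this example to examine the estimate of Ramsay et al. (2007). It smooths all the data with the penalty $\lambda\int(\dot x-\theta)^2$, and then chooses $\theta$ to minimize the residual sum of squares of the smooth.

**Theorem 5.1.** *In this model:*

*(i) for fixed $c_0>0$, no estimate is efficient both at $\varepsilon=0$ and at $\varepsilon_1=c_0/(T\sqrt m)$;*

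*(ii) if $\varepsilon T\sqrt m\to\infty$, generalized profiling is not efficient at $\varepsilon$ for any deterministic sequence $\lambda$, even one that depends on $\varepsilon$.*

*Proof.* (i) Here $M=(\min(t_i,t_k))$, so $\operatorname{tr}(\varepsilon_1^2M)\le C$. The Kullback–Leibler divergences between the two laws are bounded, so the laws are mutually contiguous. Also $V(\varepsilon_1^2)\le CV(0)$. An estimate efficient at both values would force $V(0)^{-1/2}(\hat\theta(\varepsilon_1^2)-\hat\theta(0))\to0$ under $\varepsilon=0$. Writing these two linear estimates as $\psi_1^\top y$ and $\psi_0^\top y$, this means $|\psi_1-\psi_0|=o(|\psi_0|)$.

Both $\psi_0$ and $(I+\varepsilon_1^2M)\psi_1$ are affine functions of $t_i$. Hence $\varepsilon_1^2M\psi_0$ would be within $o(|\psi_0|)$ of an affine function. After rescaling time to $[0,1]$, however, $\psi_0$ is asymptotically proportional to $s-1/2$, and $\varepsilon_1^2M$ is a Riemann approximation to the operator with kernel $c_0^2\min(s,s')$. That operator sends $s-1/2$ to a polynomial of degree three, which is a contradiction.

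(ii) The orthonormal vectors $\sqrt{2/n}\cos(\pi j(i-\frac12)/n)$, $1\le j<n$, diagonalize the penalty, with eigenvalues $\mu_j=4m\sin^2(\pi j/2n)$. The corresponding coefficients of $y$ are independent $N(b_j\theta,\,1+\varepsilon^2/\mu_j)$, where the $b_j$ are the coefficients of $(t_i)$. Both estimates are weighted least squares estimates from these coefficients. The efficient weights are $\mu_j/(\mu_j+\varepsilon^2)$, and those of profiling are $(\lambda\mu_j/(1+\lambda\mu_j))^2$.

We have $\sum_jb_j^2\mu_j\le T$. For fixed odd $j$, $b_j^2\mu_j\sim8T/(\pi j)^2$, $\mu_j\sim j^2\mu_1$ and $\mu_j/\varepsilon^2\to0$. Each of $j=1,3,5$ therefore carries a fraction of the information that is bounded away from zero. Efficiency requires the two sets of weights to be asymptotically proportional at these indices. That is, the three numbers $j/(1+\lambda\mu_1j^2)$ must be asymptotically equivalent. Comparing $j=1$ with $j=3$ forces $\lambda\mu_1\to1/3$, while comparing $j=1$ with $j=5$ forces $\lambda\mu_1\to1/5$. $\square$

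Part (ii) is the reason for using the prediction criterion to estimate $\theta$ as well as to select $\lambda$.
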